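\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\numberwithin{equation}{section}

\newcommand{\vep}{\varepsilon}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}

\begin{document}

\title[Equi-energy jumps are NP-hard]{Equi-energy jumps are NP-hard for the
ferromagnetic Potts model on regular graphs inside the coexistence interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

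\begin{abstract}
Flat histogram methods try to cross a first order phase transition by sampling
the energies between the two phases. We show that this task is intractable in
the worst case. Fix $q\ge3$ colors, a degree $d\ge3$ and $0<\vep<1/3$. At the
transition of the Bethe free energy of the Potts model, the fraction of
monochromatic edges jumps from $e_-$ to $e_+$. Unless $\NP=\RP$, no randomized
polynomial time algorithm counts or samples the colorings of a given energy, up
to a factor $\exp(n^{1-\vep})$, on all $d$-regular graphs with $n$ vertices.
This holds in every open subinterval of $(e_-,e_+)$. It holds even for graphs of
logarithmic girth whose free energy agrees with the Bethe formula up to
$O(n^\vep)$ at every temperature. On such graphs the Gibbs measure can be
sampled in polynomial time up to a factor $\exp(O(n^\vep))$ at every
temperature. Moreover, both fixed energy problems are solvable on them, with the
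accuracy above, at energy densities in $(1/q,e_-)\cup(e_+,1)$. Hence, unless
$\NP=\RP$, no choice of moves or weights makes multicanonical sampling of the
coexistence interval polynomial on all regular graphs.
\end{abstract}

\subjclass[2020]{68Q17, 60J10, 82B20, 82B26}
\keywords{Potts model, density of states, microcanonical ensemble, equi-energy
sampler, multicanonical algorithm, first order phase transition, NP-hardness}

\maketitle

\section{Introduction}

A basic task of computational statistical physics is to draw a random state from
a very large finite set, with a probability that depends only on the energy of
the state. Markov chains with local moves often do this well, but they tend to
fail at a first order phase transition. There the Gibbs measure splits into two
phases with different energies, and the energies in between, which form the
\emph{coexistence interval}, are very unlikely.

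Several popular algorithms respond by treating the energy levels themselves as
the basic objects. Multicanonical sampling reweights the levels so that all of
them are about equally likely. The equi-energy sampler jumps between distant
states of similar energy. This strategy leads to two questions.
\begin{enumerate}
\item Can one efficiently approximate the number of states of a given energy?
This is the density of states, whose inverse is the multicanonical weight.
\item Can one efficiently draw a state of a given energy, approximately
uniformly? This is an ideal equi-energy jump. A rapidly converging
multicanonical algorithm would also achieve it.
\end{enumerate}

\cite{EL19} grant the equi-energy sampler its ideal jumps for free. They show
that it is nevertheless slow on the mean-field Potts model in a range of
temperatures near the transition, and they leave open whether multicanonical
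simulations have a similar defect.

We answer the two questions, in the worst case, for the ferromagnetic Potts model
with $q\ge3$ colors on $d$-regular graphs with $n$ vertices, $d\ge3$. Inside the
coexistence interval both answers are negative unless $\NP=\RP$, even if an error
factor $\exp(n^{1-\vep})$ is allowed (Theorem~\ref{thm:main}). The statement
concerns all algorithms. It therefore applies to multicanonical sampling with
arbitrary moves and with any procedure for finding the weights, as long as that
procedure counts towards the running time (Corollary~\ref{cor:flat}).

The hard graphs look harmless from the point of view of the canonical ensemble.
Their free energy is given, up to $O(n^\vep)$ at every temperature, by the same
explicit formula as that of a random regular graph. On all graphs with this
property, the Gibbs measure can be sampled up to a factor $\exp(O(n^\vep))$. On
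them, too, both questions have a positive answer at the accuracy
$\exp(n^{1-\vep})$ for ferromagnetic energy densities away from the coexistence
interval (Theorem~\ref{thm:easy}). So on this class of graphs the endpoints of
the interval are sharp computational thresholds. The intermediate energies, which
flat histogram methods introduce in order to make sampling easier, are exactly
the hard ones.

In Section~2 we describe the model and its phase transition. In Section~3 we
review earlier work, define the computational problems and prove the positive
results. Section~4 contains the hardness theorem. Its proof rests on the
following picture. Join many large random regular graphs by comparatively few
edges. At an energy in the coexistence interval, each of them is either ordered
or disordered, and the energy fixes how many are ordered. Every edge between an
ordered and a disordered part costs a fixed amount of entropy. A typical state of
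that energy therefore displays a minimum cut with prescribed part sizes.

\section{The Potts model on regular graphs}

Fix integers $q\ge3$ and $d\ge3$. The letters $c$ and $C$ denote positive
constants that may change from line to line. Unless stated otherwise, they depend
only on $q$ and $d$. Graphs are simple, while multigraphs may have loops and
multiple edges.

Let $G$ be $d$-regular, with vertex set $V$, $n$ vertices and $m=dn/2$ edges. The
energy $H_G(\sigma)$ of a coloring $\sigma\in[q]^V$ is its number of
monochromatic edges. For $\beta\ge0$ put
\[
Z_G(\beta)=\sum_\sigma e^{\beta H_G(\sigma)},\qquad
\mu_\beta(\sigma)=\frac{e^{\beta H_G(\sigma)}}{Z_G(\beta)} .
\]
With this sign convention, ordered states have high energy.

Write $w=e^\beta-1$, $Q=q-1$ and $p=d/(d-1)$. Let $B_\beta$ be the $q\times q$
matrix with entries $1+w\one_{\{i=j\}}$. On the set
$\Y=\{y\in[0,\infty)^q:\|y\|_p=1\}$ define
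\[
F_\beta(y,y')=\log\big(y^{\mathsf T}B_\beta y'\big),\qquad
f(\beta)=\max_{y\in\Y}F_\beta(y,y).
\]
The function $f$ is the Bethe free energy per edge. Since
$y^{\mathsf T}B_\beta y'\ge1$ on $\Y\times\Y$, all derivatives of $F$ are bounded
when $\beta$ is bounded. The matrix $B_\beta$ is positive semidefinite, and it is
positive definite for $\beta>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\kappa_\beta(y,y'):=F_\beta(y,y)+F_\beta(y',y')-2F_\beta(y,y')\ge0,
\end{equation}
with strict inequality if $\beta>0$ and $y\neq y'$.

The transition takes place at
\[
\beta_c=\log\frac{q-2}{(q-1)^{1-2/d}-1}.
\]
We drop the subscript $\beta$ from $B$ and $F$ when $\beta=\beta_c$, and we write
$f_c=f(\beta_c)$ and $\Lambda=e^{f_c}$.

Let $\nu^0$ be the uniform distribution on $[q]$. For $a\in[q]$, let $\nu^a$ give
mass $1-1/q$ to the color $a$ and mass $1/(qQ)$ to each other color. Put
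$y^a=(\nu^a)^{1/p}\in\Y$, where powers are taken coordinatewise, and let
\[
e_a=\partial_\beta F_\beta(y^a,y^a)\big|_{\beta=\beta_c}
=\frac{e^{\beta_c}}{e^{\beta_c}-1+\|y^a\|_1^2/\|y^a\|_2^2}.
\]
Set $e_-=e_0$ and $e_+=e_1=\dots=e_q$. Then $1/q<e_-<e_+<1$, and we call
$(e_-,e_+)$ the coexistence interval. For $q=d=3$ it is approximately
$(0.658,0.727)$.

The following phase diagram is known from \cite{GSVY16} and \cite{BBC23}. We
include a proof, which combines an argument of \cite{GJ99} with the reduction to
two spins in \cite{BBC23}.

\begin{lemma}\label{lem:phases}
The maximizers of $F(y,y)$ on $\Y$ are exactly $y^0,\dots,y^q$. The function $f$
is convex, and it is smooth on $[0,\beta_c]$ and on $[\beta_c,\infty)$. Its
derivative runs from $1/q$ to $e_-$ on the first interval, and from $e_+$ towards
$1$ on the second.
\end{lemma}

\begin{proof}
Convexity holds because each $F_\beta(y,y)$ is convex in $\beta$.

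Let $\beta>0$ and let $y$ be a maximizer. All its coordinates are positive,
because raising a zero coordinate to $t$ gains order $t$ and costs order $t^p$.
The Lagrange condition reads
\begin{equation}\label{eq:lagrange}
B_\beta y=e^{f(\beta)}y^{p-1}.
\end{equation}
So the strictly concave function $\varphi(t)=e^{f(\beta)}t^{p-1}-wt$ takes the
same value at all coordinates. Either $y$ is constant, or it takes two values
$t_1>t_2$, and then $\varphi'(t_1)<0$. In the second case $t_1$ occurs only once.
Otherwise we could add $t$ and $-t$ to two such coordinates. This would change
$y^{\mathsf T}B_\beta y-e^{f(\beta)}\|y\|_p^2$ from $0$ to
$-2\varphi'(t_1)t^2+o(t^2)>0$, which is impossible.

Up to a permutation we may thus write $y=(X,Q^{-1/p}Y,\dots,Q^{-1/p}Y)$ with
$X^p+Y^p=1$. Then
\[
y^{\mathsf T}B_\beta y=A_1X^2+2Q^{1/d}XY+A_2Y^2,\quad
A_1=1+w,\quad A_2=Q^{2/d}(1+w/Q).
\]
Put $\vartheta=Q^{1/d}/\sqrt{A_1A_2}<1$ and
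$e^{2\xi}=\sqrt{A_1}X/(\sqrt{A_2}Y)$. Along the constraint, the derivative of the
quadratic form with respect to $\xi$ has the sign of
\[
\frac{A_1X+Q^{1/d}Y}{Q^{1/d}X+A_2Y}-\Big(\frac XY\Big)^{1/(d-1)}.
\]
After taking logarithms, this is the sign of
\[
\psi(\xi)=h-\xi+(d-1)\operatorname{artanh}
\Big(\frac{1-\vartheta}{1+\vartheta}\tanh\xi\Big),\qquad
h=\frac d4\log\frac{A_1}{A_2}.
\]
The function $\psi-h$ is odd, strictly concave on $(0,\infty)$, and tends to
$-\infty$ there. The number $h$ has the sign of $\beta-\beta_c$. The constant
vector is always a critical point, and for $\beta\le\beta_c$ it has $\xi<0$.

If $h=0$, the constant vector has $\xi=-\xi_0$ with $\xi_0=(\log Q)/(2p)>0$. So
the zeros of $\psi$ are $0$ and $\pm\xi_0$. The maximum is attained exactly at
$\pm\xi_0$, and $\psi'(\pm\xi_0)<0$. These two points are $y^1$ and $y^0$.

If $h\ne0$, exchanging $\sqrt{A_1}X$ and $\sqrt{A_2}Y$ preserves the quadratic
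form. It decreases $X^p+Y^p$ whenever $\xi$ and $h$ have opposite signs. Hence
the maximizer is the unique zero of $\psi$ with the sign of $h$, and $\psi'<0$ at
that zero. For $\beta\le\beta_c$ this gives $f(\beta)=\log(q^{2/d}(1+w/q))$. For
$\beta\ge\beta_c$ the implicit function theorem gives smoothness. The derivative
of $f$ is $\partial_\beta F_\beta$ at the maximizer. It tends to $1$ because
$\beta\le f(\beta)\le\beta+f(0)$.
\end{proof}

The law of the two colors on an edge in phase $a$ is
\[
\rho_a(i,j)=\Lambda^{-1}y^a_iB(i,j)y^a_j .
\]
By \eqref{eq:lagrange} both its marginals equal $\nu^a$, and its diagonal has
mass $e_a$. The price of joining two different phases will be measured by
\[
\kappa=\kappa_{\beta_c}(y^0,y^1)>0 .
\]

For $U\subseteq V$ let $\mathrm e(U)$ be the number of edges inside $U$, and put
\begin{equation}\label{eq:ranktwo}
Z^{(2)}_G(\beta)=\sum_{U\subseteq V}(1+w)^{\mathrm e(U)}Q^{|V\setminus U|}
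(1+w/Q)^{\mathrm e(V\setminus U)} .
\end{equation}
\cite{BBC23} prove that every $d$-regular graph satisfies
\begin{equation}\label{eq:BBC}
Z_G(\beta)\ge Z_G^{(2)}(\beta)\ge e^{mf(\beta)}\qquad\text{for all }\beta\ge0;
\end{equation}
see also \cite{Ruo12}. Their constant $\Phi_{d,q,w}$ equals $e^{df(\beta)/2}$, by
the duality of the $p$-norm and the $d$-norm applied to the vectors in the proof
above. We are interested in the graphs for which \eqref{eq:BBC} is almost an
equality.

\begin{definition}
A $d$-regular graph $G$ is called $\vep$-Bethe if
\[
\log Z_G(\beta)\le mf(\beta)+(1+\beta)n^\vep\qquad\text{for all }\beta\ge0 .
\]
\end{definition}

For every $\vep>0$, almost all $d$-regular graphs are $\vep$-Bethe; see the
remark after Lemma~\ref{lem:first}. We treat this property as a promise on the
input and do not claim that it can be tested efficiently.

\section{Equi-energy jumps and flat histograms}

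Multicanonical sampling was introduced by \cite{BN92}, and the algorithm of
\cite{WL01} learns its weights during the run. The equi-energy sampler is due to
\cite{KZW06}, who also use it to estimate the density of states. On the complete
graph, tempering is slow for the Potts model with three colors, while a variant
that dampens the entropy is fast (\cite{BR16}). On lattices, \cite{NH03} gave
physical arguments and numerical evidence that changes of droplet shape slow down
multicanonical simulations. On random regular graphs, the Glauber and
Swendsen--Wang dynamics are metastable near $\beta_c$ (\cite{CGG23}). All these
results concern particular dynamics.

For general algorithms, the canonical ensemble has been studied in depth.
Approximating $Z_G(\beta)$ for $q\ge3$ is \#BIS-hard (\cite{GJ12}), also on
graphs of maximum degree $d$ when $\beta>\beta_c$ (\cite{GSVY16}). It is not
known to be NP-hard. On random regular graphs there are efficient samplers at all
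temperatures; see \cite{HJP23} for large $q$, and \cite{GS26}. Gibbs samples can
be used to estimate the density of states at those energies that have
non-negligible probability at some temperature (\cite{HK20}). This does not cover
the energies that a first order transition skips.

The result closest to ours is that of \cite{CDKP22}. They show that the
ferromagnetic Ising model at fixed \emph{magnetization} is NP-hard to
approximate, within a factor $\exp(n^\zeta)$ for some $\zeta>0$, when the
magnetization is below its spontaneous value on the tree. \cite{NPWW26} treat
independent sets of bipartite graphs under size constraints. From \cite{CDKP22}
we take the idea that a conserved quantity turns the bistable random gadgets of
\cite{Sly10} into a bisection problem. In our setting there is no field, and the
conserved quantity is the interaction itself. The two states of a gadget are not
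related by a symmetry of the model. Our analysis of the gadgets is also
different. It allows almost linearly many connecting edges, which is what yields
the exponent $1-\vep$.

Let us now define the problems. For an integer $E$ and a width
$\ell\in\{0,1,2,\dots,\infty\}$, the energy band and its entropy are
\[
\Omega_G(E,\ell)=\{\sigma:E\le H_G(\sigma)\le E+\ell\},\qquad
S_G(E,\ell)=\log\max\{1,|\Omega_G(E,\ell)|\}.
\]
The case $\ell=0$ gives the density of states. In the best case scenario of
\cite{EL19}, an equi-energy jump proposes a uniformly distributed element of a
band of constant width. We use a notion of approximate sampling that can be made
very weak.

\begin{definition}
An algorithm with output distribution $\lambda$ samples $\mu$ with distortion
$D$ and success $\omega$ if
\[
\sum_\sigma\min\{\lambda(\sigma),e^D\mu(\sigma)\}\ge\omega .
\]
\end{definition}

For $D=0$ this says that $\lambda$ is within total variation distance $1-\omega$
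of $\mu$. In general it says that a part of $\lambda$ of mass $\omega$ gives no
state more than $e^D$ times its correct probability. This is what we mean by
sampling up to a factor $e^D$.

Let $s(e)=\min_{\beta\ge0}(f(\beta)-\beta e)$ for $1/q<e<1$. On $[e_-,e_+]$ this
is the straight line $f_c-\beta_ce$. We first record what can be done
efficiently.

\begin{theorem}\label{thm:easy}
Let $0<\vep<1/3$, and let the input $G$ be $\vep$-Bethe.
\begin{enumerate}
\item For every fixed $\beta\ge0$, a polynomial time algorithm samples
$\mu_\beta$ with distortion $(1+\beta)n^\vep$ and success $9/10$.
\item Let $J$ be a compact subset of $(1/q,e_-)\cup(e_+,1)$. There is a constant
$C_J$ such that, for $n$ large, $E/m\in J$ and every $\ell$,
\[
|S_G(E,\ell)-m\,s(E/m)|\le D:=C_J\,n^{(1+\vep)/2}\log n .
\]
Moreover, a polynomial time algorithm samples the uniform distribution on
$\Omega_G(E,\ell)$ with distortion $D$ and success $9/10$.
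\end{enumerate}
\end{theorem}

Note that $D=o(n^{1-\vep})$, since $\vep<1/3$.

\begin{proof}
(1) Choose $U$ with probability proportional to its term in \eqref{eq:ranktwo},
and give it color $1$. Keep each edge inside $V\setminus U$ independently with
probability $w/(w+Q)$. Give each resulting component an independent uniform color
from $\{2,\dots,q\}$. Call the law of the coloring $\tilde\mu_\beta$.

Since $G$ is regular, $U$ is distributed as a ferromagnetic Ising model in a
uniform field. By \cite{JS93} and \cite{RW99} we can therefore sample
$\tilde\mu_\beta$ in polynomial time, within total variation distance $1/100$.

If $r$ edges are kept, there are at least $|V\setminus U|-r$ components. So a
given choice of $U$, of the $r$ edges and of the colors has probability at most
$(1+w)^{\mathrm e(U)}w^r/Z_G^{(2)}(\beta)$. Summing over the edge sets compatible
with $\sigma$ and using \eqref{eq:BBC}, we get
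\begin{equation}\label{eq:tilde}
\tilde\mu_\beta(\sigma)\le e^{\beta H_G(\sigma)-mf(\beta)}
\le e^{(1+\beta)n^\vep}\mu_\beta(\sigma).
\end{equation}

(2) In this part, constants may depend on $J$. Put $e=E/m$. The bound
$|\Omega_G(E,\ell)|\le e^{-\beta E}Z_G(\beta)$ with $f'(\beta)=e$ gives
\begin{equation}\label{eq:easyupper}
|\Omega_G(E,\ell)|\le\exp(m\,s(e)+Cn^\vep).
\end{equation}

Now put $\zeta=n^{(\vep-1)/2}$. Choose $\beta$ with $f'(\beta)=e+C_1\zeta$, where
$C_1$ is a large constant. For large $n$, the interval
$[\beta-\zeta,\beta+\zeta]$ lies in a compact subset of
$(0,\beta_c)\cup(\beta_c,\infty)$ that depends only on $J$. By \eqref{eq:BBC},
the Bethe property and Taylor's formula,
\[
\log\mu_\beta\big(e^{\pm\zeta H_G}\big)\le\pm\zeta mf'(\beta)+C\zeta^2m .
\]
Hence $E\le H_G\le E+2C_1\zeta m$, except with $\mu_\beta$-probability at most
$2\exp((C-C_1/2)\zeta^2m)$. Note that $\zeta^2m=dn^\vep/2$.

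Fix a set of at least $n/(d^2+1)$ vertices at mutual distance at least $3$. Call
a vertex of this set useful if it and exactly one of its neighbors have color
$1$, and its other neighbors have color $2$. Given the colors outside its closed
neighborhood, a vertex is useful with probability at least $c$. So there are at
least $cn$ useful vertices, except with probability $e^{-cn}$. By
\eqref{eq:tilde}, if $C_1$ is large, then with $\tilde\mu_\beta$-probability at
least $99/100$ we have both the energy bound and $cn$ useful vertices.

Changing the color of a useful vertex to $3$ lowers the energy by exactly one.
The algorithm draws $\sigma$ from $\tilde\mu_\beta$ and recolors the first
$H_G(\sigma)-E$ useful vertices. On the event above, each outcome has energy $E$
and at most $(n+1)^{C\zeta n}$ preimages. By \eqref{eq:tilde}, each preimage has
probability at most $\exp(-m\,s(e)+C\zeta n)$.

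Thus a mass of $99/100$ is spread over the level $E$, and no point receives more
than $\exp(-m\,s(e)+C\zeta n\log n)$ of it. This gives the lower bound on the
entropy. Together with \eqref{eq:easyupper}, it also gives the bound on the
distortion.
\end{proof}

\section{Hardness inside the coexistence interval}

Our main result says that the restriction on $E/m$ in Theorem~\ref{thm:easy}
cannot be removed on any part of the coexistence interval.

\begin{theorem}\label{thm:main}
Let $q,d\ge3$, $0<\vep<1/3$ and $C_0>0$. Let $I\subseteq(e_-,e_+)$ be a nonempty
open interval, and let $\ell=\ell(n)$ be any choice of widths. Consider inputs
$(G,E)$, where $G$ is a $d$-regular $\vep$-Bethe graph of girth at least
$\frac\vep4\log_dn$, and $E$ is an integer with $E/m\in I$. Unless $\NP=\RP$, no
randomized polynomial time algorithm does either of the following on all such
inputs.
\begin{enumerate}
\item It returns, with probability at least $2/3$, a number within $n^{1-\vep}$
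of $S_G(E,\ell)$.
\item It samples the uniform distribution on $\Omega_G(E,\ell)$, whenever this
set is nonempty, with distortion $n^{1-\vep}$ and success $n^{-C_0}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:flat}
For each graph $G$ as in Theorem~\ref{thm:main}, let $\pi_G$ be a distribution on
colorings that is constant on each energy level. Suppose that it gives
probability at least $n^{-C_0}$ to each nonempty level with $E/m\in I$. Unless
$\NP=\RP$, no randomized polynomial time algorithm samples $\pi_G$ within total
variation distance $n^{-C_0}/2$ for all these $G$.
\end{corollary}

\begin{proof}
Such an algorithm samples each of these levels with distortion $0$ and success
$n^{-C_0}/2$.
\end{proof}

The proof of the theorem needs some preparation. Given a weighted graph $W$ on
$K$ points, we replace each point by a random regular graph with $N$ vertices. We
connect these gadgets by about $\delta NW_{uv}$ switchings, with $\delta$ small.
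We then show that the entropy lies below the line $m\,s(E/m)$ by $\kappa\delta N$
times a minimum cut of $W$, up to an error $O(\delta^{1+\alpha}n)$ with
$\alpha>0$.

The upper bound is a first moment estimate, in which a small change of
temperature enforces the energy constraint. For the lower bound we insert the
switchings one at a time, in the spirit of the cavity method. Each changes the
partition function by a nearly deterministic factor, because two independent
samples from a gadget in a given phase have almost independent edge statistics.

We begin with the stability of the maximizers, for one sample and for two. The
use of the multiplicativity of matrix norms (\cite{Ben77}) for this purpose goes
back to \cite{GSVY16}.

For $y\in\Y$ let $a(y)$ be the color $a$ with $y_a^p>1/2$ if there is one, and
let $a(y)=0$ otherwise. Norms of matrices are taken entrywise, and $\|\cdot\|$
denotes the $1$-norm.

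\begin{lemma}\label{lem:stab}
There are $c>0$ and an integer $\gamma\ge2$ with the following properties.
\begin{enumerate}
\item For all $y\in\Y$ we have $F(y,y)\le f_c-c\|y-y^{a(y)}\|^\gamma$.
\item Let $a\in\{0,1\}$. Let $Y$ be a nonnegative $q\times q$ matrix such that
$(Y_{ij}^p)$ is a probability distribution with both marginals $\nu^a$. Then
\[
\log\langle Y,(B\otimes B)Y\rangle\le2f_c-c\|Y-y^a\otimes y^a\|^\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the {\L}ojasiewicz inequality (\citealp[Corollary~2.6.7]{BCR98}). It says
that if $g_1$ and $g_2$ are continuous semialgebraic functions on a compact
semialgebraic set, and $g_2$ vanishes wherever $g_1$ does, then
$|g_2|^\gamma\le C|g_1|$ for some $\gamma$ and $C$. Our sets are semialgebraic
because $p$ is rational.

For (1), take $g_1=\Lambda-y^{\mathsf T}By$, and let $g_2$ be the distance from
$y$ to $\{y^0,\dots,y^q\}$. The maximizers other than $y^{a(y)}$ are at distance
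at least $c$ from $y$. Hence $\|y-y^{a(y)}\|\le Cg_2(y)$, and (1) follows from
Lemma~\ref{lem:phases}.

For (2), note that $p$ and $d$ are conjugate exponents. By \eqref{eq:CS} we have
$\|By\|_d\le\Lambda\|y\|_p$ for all $y\ge0$. Apply this first to the columns of
$YB$ and then to the rows of $Y$:
\begin{align*}
\langle Y,(B\otimes B)Y\rangle\le\|BYB\|_d
&\le\Lambda\Big(\sum_j\|(YB)_{\cdot j}\|_p^d\Big)^{1/d}\\
&\le\Lambda\Big(\sum_i\|(YB)_{i\cdot}\|_d^p\Big)^{1/p}\le\Lambda^2 .
\end{align*}
The third inequality is Minkowski's, with exponent $d/p>1$. It is strict unless
the rows of $YB$ are proportional. As $B$ is invertible, equality forces $Y$ to
have rank one, and then its marginals force $Y=y^a\otimes y^a$. Now apply the
{\L}ojasiewicz inequality once more.
\end{proof}

All our random graphs come from the following model. There are $K$ blocks of $N$
vertices each, where $N\ge K$ and $M=dN/2$ is an integer. Thus $n=KN$ and $m=KM$.
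Each block has $dN$ half-edges and $dN$ \emph{slots}. A \emph{template} is a
fixed perfect matching of all the slots. Independently in each block, assign the
half-edges to the slots by a uniformly random bijection. The template then
defines a $d$-regular multigraph $G$.

A coloring $\sigma$ of the vertices induces a coloring $\chi(\sigma)$ of the
slots. The \emph{type} of either coloring is the list $\nu=(\nu_v)_{v\in[K]}$ of
its color frequencies in the blocks. We write $y_v=\nu_v^{1/p}$.

\begin{lemma}\label{lem:first}
Let $B'$ be a symmetric $q'\times q'$ matrix with positive entries. Let $\nu$ be
the type of a vertex coloring with $q'$ colors, and let $\Psi\ge0$ be a function
of slot colorings. Then
\begin{multline*}
\E\sum_{\sigma\text{ of type }\nu}\Psi(\chi(\sigma))
\prod_{xx'\text{ edge of }G}B'(\sigma_x,\sigma_{x'})\\
=b(\nu)\prod_{uv}\big(y_u^{\mathsf T}B'y_v\big)\;
\widehat\E\big[\Psi(\chi)\one_{\{\chi\text{ has type }\nu\}}\big],
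\end{multline*}
where $(dN+1)^{-q'K}\le b(\nu)\le(dN+1)^{q'K}$. The last product runs over the
edges of the template, and $u,v$ are the blocks of their ends. Under
$\widehat\E$ these edges are colored independently, and the pair $(i,j)$ has
probability proportional to $y_u(i)B'(i,j)y_v(j)$.
\end{lemma}

\begin{proof}
For fixed $\sigma$ of type $\nu$, the coloring $\chi(\sigma)$ is uniform among
the slot colorings of type $\nu$. For each of these, the product of the
$y_v(\chi_i)$ over the slots $i$ of block $v$ is $e^{-(d-1)N\mathsf h(\nu_v)}$,
where $\mathsf h$ is the Shannon entropy. This gives the identity, with
\[
b(\nu)=\prod_v\binom{N}{N\nu_v}\binom{dN}{dN\nu_v}^{-1}e^{(d-1)N\mathsf h(\nu_v)} .
\]
The bounds on $b(\nu)$ follow from
$(L+1)^{-q'}e^{L\mathsf h(\nu_v)}\le\binom{L}{L\nu_v}\le e^{L\mathsf h(\nu_v)}$.
\end{proof}

\begin{remark}
By \eqref{eq:CS}, $F_\beta(y,y')\le f(\beta)$ on $\Y\times\Y$, and there are at
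most $(N+1)^{qK}$ types. Therefore
\[
\E|\Omega_G(E,0)|\le N^{CK}\inf_{\beta\ge0}e^{mf(\beta)-\beta E}.
\]
Apply Markov's inequality to each of the $m+1$ values of $E$. For every template,
we obtain with probability at least $1-1/N$ that
\begin{equation}\label{eq:allbeta}
\log Z_G(\beta)\le mf(\beta)+CK\log N\qquad\text{for all }\beta\ge0 .
\end{equation}
For $K=1$ our model is the configuration model, which is simple with probability
bounded away from zero. So almost all $d$-regular graphs are $\vep$-Bethe.
\end{remark}

From now on $N$ is a multiple of $2qQ$. A \emph{gadget} $\Gamma$ is the random
multigraph with $K=1$. For $a\in\{0,1\}$, let $\Sigma_a$ be the set of its
colorings with frequencies exactly $\nu^a$. Put
\[
z_a=\sum_{\sigma\in\Sigma_a}e^{\beta_cH_\Gamma(\sigma)},
\]
and let $\mu^a$ be the Gibbs measure at $\beta_c$ conditioned on $\Sigma_a$. For
two colorings $\sigma$ and $\tau$, let $R(\sigma,\tau)$ be the empirical
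distribution of $((\sigma_x,\sigma_{x'}),(\tau_x,\tau_{x'}))$ over the $dN$
oriented edges $xx'$ of $\Gamma$.

\begin{lemma}\label{lem:gadget}
Let $0<\eta\le1$ and $N\ge C$. With probability at least $1-3/N$, for both
$a\in\{0,1\}$,
\begin{gather}
\log z_a\ge Mf_c-N^{2/3},\label{eq:g1}\\
\mu^a\otimes\mu^a\big(\|R-\rho_a\otimes\rho_a\|>\eta\big)
\le\exp\big(3N^{2/3}-c\eta^\gamma N\big).\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
We combine the second moment method with concentration, as in \cite{Fri90}.

Round the off-diagonal entries of $M\rho_a$ down, and adjust the diagonal so that
the row sums remain the integers $M\nu^a_i$. This gives a symmetric integer
matrix within $O(1)$ of $M\rho_a$. The probability that $M$ independent samples
from $\rho_a$ have exactly these counts is at least $N^{-C}$. So
Lemma~\ref{lem:first} gives $\E z_a\ge N^{-C}e^{Mf_c}$.

A pair $(\sigma,\tau)$ is a coloring with $q^2$ colors and interaction
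$B\otimes B$. There are at most $N^C$ types of pairs. Lemma~\ref{lem:first} and
Lemma~\ref{lem:stab}(2) give $\E z_a^2\le N^Ce^{2Mf_c}$. By the Paley--Zygmund
inequality, $\log z_a\ge Mf_c-C\log N$ with probability at least $N^{-C}$.

Exchanging the ends of two edges changes $\log z_a$ by at most $2\beta_c$. By
Azuma's inequality for random pairings (\citealp[Theorem~2.19]{Wor99}),
$\log z_a$ deviates from its mean by more than $t$ with probability at most
$2e^{-ct^2/N}$. Hence its mean is at least $Mf_c-C\sqrt{N\log N}$. It follows
that \eqref{eq:g1} fails with probability at most $2e^{-cN^{1/3}}$.

For \eqref{eq:g2}, apply Lemma~\ref{lem:first} to pairs of type $(Y_{ij}^p)$,
with $\Psi$ the indicator of $\|R-\rho_a\otimes\rho_a\|>\eta$. The edge law under
$\widehat\E$ is a Lipschitz function of $Y$. It equals $\rho_a\otimes\rho_a$ at
$Y=y^a\otimes y^a$. So for a small constant $c'$ there are two cases.
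\begin{itemize}
\item If $\|Y-y^a\otimes y^a\|\le c'\eta$, the edge law is within $\eta/2$ of
$\rho_a\otimes\rho_a$. Hoeffding's inequality gives
$\widehat\E\Psi\le Ce^{-c\eta^2N}$.
\item Otherwise Lemma~\ref{lem:stab}(2) gains a factor $e^{-c\eta^\gamma N}$ in
the product over the edges.
\end{itemize}
As $\gamma\ge2$, the expected total weight of the pairs with $\Psi=1$ is at most
$N^C\exp(2Mf_c-c\eta^\gamma N)$. Markov's inequality and \eqref{eq:g1} finish the
proof.
\end{proof}

We can now describe the construction. Call a symmetric nonnegative $K\times K$
matrix $W$ \emph{admissible} if its diagonal vanishes and its row sums are at
most $1$. For $A\subseteq[K]$ and $0\le k\le K$ put
\[
\cut_W(A)=\sum_{u\in A,\ v\notin A}W_{uv},\qquad
\iso_W(k)=\min_{|A|=k}\cut_W(A).
\]
Adding or removing one point changes the cut by at most $1$. Hence
\begin{equation}\label{eq:lip}
\cut_W(A)+\big||A|-k\big|\ge\iso_W(k)\qquad\text{for all }A .
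\end{equation}

Let $\alpha=1/(4\gamma)$, and let $\delta_0=\delta_0(q,d)$ be sufficiently small.
We assume throughout that
\begin{equation}\label{eq:param}
0<\delta\le\delta_0,\qquad N\ge K\delta^{-6}.
\end{equation}
Then each of $KN^{2/3}$, $K\log N$, $K^2$ and $\sqrt{\delta n}$ is
$O(\delta^2n)$.

Start from a template in which slots are matched only within blocks. It yields
the disjoint union $G_0$ of independent gadgets $\Gamma_1,\dots,\Gamma_K$. For
each pair $u<v$ perform $t_{uv}=\lfloor\delta NW_{uv}\rfloor$ \emph{switchings}.
A switching takes an unused template edge $ii'$ in block $u$ and an unused
template edge $jj'$ in block $v$, and replaces them by $ij$ and $i'j'$. At most
$\delta N$ edges of each block are used. Let $G$ be the multigraph given by the
new template and the same bijections.

For a coloring $\sigma$, let $A(\sigma)$ be the set of blocks in which some color
has frequency greater than $1/2$. We think of these as the ordered blocks. The
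energy that belongs to $k$ ordered blocks is
\[
E_k=M\big(ke_++(K-k)e_-\big).
\]

\begin{proposition}\label{prop:upper}
With probability at least $0.99$, the following holds for all $k$, all
$A\subseteq[K]$ and all $E$ with $|E-E_k|\le4\delta^\alpha n$:
\begin{multline*}
\log\big|\{\sigma:H_G(\sigma)\ge E,\ A(\sigma)=A\}\big|+\beta_cE\\
\le mf_c-\kappa\delta N\Big(\cut_W(A)+2\big||A|-k\big|\Big)+C\delta^{1+\alpha}n .
\end{multline*}
\end{proposition}

\begin{proof}
Let $\theta_0=4\kappa\delta/(d(e_+-e_-))$, which is less than $\beta_c$. Let
$Z(\beta;\nu)$ be the contribution of the type $\nu$ to $Z_G(\beta)$. Apply
Lemma~\ref{lem:first}, Markov's inequality and a union bound. With probability at
least $0.99$, for all types $\nu$ and both $\theta=\pm\theta_0$,
\begin{multline}\label{eq:typebound}
\log Z(\beta_c+\theta;\nu)\le M\sum_vF_{\beta_c+\theta}(y_v,y_v)\\
-\sum_{u<v}t_{uv}\,\kappa_{\beta_c+\theta}(y_u,y_v)+CK\log N .
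\end{multline}
Here we used that a switching removes one edge from each of two blocks and adds
two edges between them.

Fix a type whose set of ordered blocks is $A$. Put $a_v=a(y_v)$ and
$r_v=\|y_v-y^{a_v}\|$. By Taylor's formula and Lemma~\ref{lem:stab}(1),
\[
F_{\beta_c+\theta}(y_v,y_v)\le f_c-cr_v^\gamma+\theta e_{a_v}+C\delta r_v+C\delta^2 .
\]
If exactly one of $u$ and $v$ lies in $A$, then
\[
\kappa_{\beta_c+\theta}(y_u,y_v)\ge\kappa-C(r_u+r_v+\delta).
\]
For all other pairs we use \eqref{eq:CS}. Each block takes part in at most
$\delta N$ switchings. So the right side of \eqref{eq:typebound} is at most
\[
mf_c+\theta E_{|A|}-\kappa\delta N\cut_W(A)
+N\sum_v\big(C\delta r_v-cr_v^\gamma\big)+C\delta^2n .
\]
For all $r\ge0$ we have
$C\delta r-cr^\gamma\le C'\delta^{\gamma/(\gamma-1)}\le C'\delta^{1+\alpha}$.

The number of colorings of type $\nu$ with $H_G\ge E$ is at most
$e^{-(\beta_c+\theta)E}Z(\beta_c+\theta;\nu)$. Choose the sign of $\theta$
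opposite to that of $|A|-k$, and arbitrarily if $|A|=k$. Then
\[
\theta(E_{|A|}-E)\le-2\kappa\delta N\big||A|-k\big|+C\delta^{1+\alpha}n .
\]
Summing over the at most $(N+1)^{qK}$ types proves the claim.
\end{proof}

The next proposition gives a lower bound with the same constant $\kappa$. The
constants have to match, because we will reduce from an exact optimization
problem.

\begin{proposition}\label{prop:lower}
Fix $k$. With probability at least $0.98$, there is an integer $E$ with
$|E-E_k|\le\delta^\alpha n$ such that
\[
\log|\Omega_G(E,0)|+\beta_cE\ge mf_c-\kappa\delta N\iso_W(k)-C\delta^{1+\alpha}n .
\]
\end{proposition}

\begin{proof}
Put $\eta=\delta^{2\alpha}$, so that $\eta^\gamma=\sqrt\delta$. With probability
at least $0.99$, all $K$ gadgets satisfy \eqref{eq:g1} and \eqref{eq:g2}. We
condition on such gadgets, regarded as pairings of half-edges.

The assignment of their edges to template edges, with orientations, is still
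uniform. So $G$ arises from $G_0$ by $T=\sum_{u<v}t_{uv}\le\delta n/2$ successive
switchings. Each uses two independent oriented edges, chosen uniformly among the
unused edges of the two gadgets. Let $G_j$ be the multigraph after $j$
switchings.

Let $A$ be a set of size $k$ with minimal cut. Put $a_v=1$ for $v\in A$ and
$a_v=0$ otherwise. Let $\mathcal Z_j$ be the sum of $e^{\beta_cH_{G_j}}$ over
$\prod_v\Sigma_{a_v}$, and let $\mu_j$ be the corresponding probability measure.
By \eqref{eq:g1},
\begin{equation}\label{eq:start}
\log\mathcal Z_0\ge mf_c-KN^{2/3}.
\end{equation}

We first check that the switchings do not disturb the statistics of the gadgets.
At most $\delta N$ edges of $\Gamma_v$ have been removed, and at most $2\delta N$
edges join block $v$ to other blocks. Hence the marginal of $\mu_j$ on block $v$
has density at most $e^{3\beta_c\delta N}$ with respect to $\mu^{a_v}$.

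Let $R_v$ be the statistic $R$ of the original gadget $\Gamma_v$. By
\eqref{eq:g2} and \eqref{eq:param}, for all $j$ and all choices of the
switchings,
\begin{multline}\label{eq:good}
\mu_j\otimes\mu_j\big(\|R_v-\rho_{a_v}\otimes\rho_{a_v}\|>\eta
\text{ for some }v\big)\\
\le K\exp\big(6\beta_c\delta N+3N^{2/3}-c\sqrt\delta N\big)\le\eta .
\end{multline}

Suppose that the next switching replaces $xx'$ in $\Gamma_u$ and $zz'$ in
$\Gamma_v$ by $xz$ and $x'z'$. Then
$X_j:=\mathcal Z_{j+1}/\mathcal Z_j=\mu_j(g)$, where
\[
g(\sigma)=\frac{B(\sigma_x,\sigma_z)B(\sigma_{x'},\sigma_{z'})}
{B(\sigma_x,\sigma_{x'})B(\sigma_z,\sigma_{z'})}\in[e^{-2\beta_c},e^{2\beta_c}].
\]
If the colors on the two edges were independent with laws $\rho_{a_u}$ and
$\rho_{a_v}$, the mean of $g$ would be
\[
\bar g=\Lambda^{-2}\big((y^{a_u})^{\mathsf T}By^{a_v}\big)^2=
\begin{cases}1&\text{if }a_u=a_v,\\ e^{-\kappa}&\text{if }a_u\neq a_v.\end{cases}
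\]

Let $\E_j$ denote the average over the choice of the two edges, given the earlier
choices. Restricting to unused edges changes $R_u$ and $R_v$ by $O(\delta)$. So
for every pair $(\sigma,\tau)$ outside the event in \eqref{eq:good},
\[
\E_j\,g(\sigma)=\bar g+O(\eta),\qquad
\E_j\,g(\sigma)g(\tau)=\bar g^2+O(\eta).
\]
Integrate these identities against $\mu_j\otimes\mu_j$. This gives
$\E_jX_j=\bar g+O(\eta)$ and $\E_jX_j^2=\bar g^2+O(\eta)$. Thus
$\E_j(X_j-\bar g)^2=O(\eta)$, and
\[
\E_j\log X_j\ge\log\bar g-C\sqrt\eta=\log\bar g-C\delta^\alpha .
\]

The differences $\log X_j-\E_j\log X_j$ are bounded martingale increments. By
Chebyshev's inequality, their sum is at least $-C\sqrt T$ with probability at
least $0.99$. At most $\delta N\iso_W(k)$ switchings have $a_u\ne a_v$. Together
with \eqref{eq:start}, this yields
\[
\log\mathcal Z_T\ge mf_c-\kappa\delta N\iso_W(k)-C\delta^{1+\alpha}n .
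\]

It remains to locate the energy. By \eqref{eq:good}, with $\mu_T$-probability at
least $1/2$ every gadget has energy $M(e_{a_v}+O(\eta))$. Also
$|H_G-H_{G_0}|\le2T$. On this event
$|H_G-E_k|\le C\delta^{2\alpha}n\le\delta^\alpha n$. One of the at most $m+1$
levels in this window therefore contributes at least $\mathcal Z_T/(2(m+1))$ to
$Z_G(\beta_c)$.
\end{proof}

Two elementary lemmas complete the preparation. The first removes short cycles.
Loops and double edges count as cycles of length one and two.

\begin{lemma}\label{lem:girth}
Let $g\ge3$ be an integer with $d^g\le N^{1/4}$. With probability at least
$0.99$, one can compute from $G$, in polynomial time, a $d$-regular graph $G'$ on
the same vertices which has girth at least $g$ and satisfies
$|H_{G'}-H_G|\le200Kd^g$.
\end{lemma}

\begin{proof}
Call a cycle short if its length is less than $g$. To count the cycles of length
$j<g$, choose a starting vertex and, successively, the half-edges by which a walk
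leaves its vertices. There are at most $KNd^j$ choices. Expose the bijections
along the walk. The last step hits the starting vertex with probability at most
$d/(dN-2j)\le2/N$. So the expected number of short cycles is at most $Kd^g$, and
with probability at least $0.99$ there are at most $100Kd^g$.

Take an edge $xx'$ on a short cycle. Since $m>2d^{g+1}+100gKd^g$, there is an
edge $zz'$ that has distance at least $g$ from $xx'$ and lies on no short cycle.
Replace these two edges by $xz$ and $x'z'$.

A cycle through a new edge contains either an old path from $\{x,x'\}$ to
$\{z,z'\}$, or an old path from $z$ to $z'$ that avoids the edge $zz'$. In both
cases it is not short. So the number of short cycles decreases, and we repeat the
step until none is left. Each step changes the energy of a coloring by at most
$2$.
\end{proof}

The second lemma moves the ratio $k/K$, and with it the energy density, to any
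desired place.

\begin{lemma}\label{lem:pad}
Let $j_1,j_2\ge2$ be integers with $|j_1-j_2|\ge2$. Let $W_0$ be admissible on
$K_0$ points, and let $0\le k_0\le K_0$. Put $K=(j_1+j_2+1)K_0$ and
$k=j_1K_0+k_0$. One can construct in polynomial time an admissible $W$ on $K$
points with $\iso_W(k)=\frac12\iso_{W_0}(k_0)$.
\end{lemma}

\begin{proof}
Let $2W$ be the disjoint union of $W_0$ and two complete graphs on $L_1=j_1K_0$
and $L_2=j_2K_0$ points, with edge weights $2/L_1$ and $2/L_2$. Taking the first
complete graph together with an optimal set for $W_0$ gives
$\iso_{2W}(k)\le\iso_{W_0}(k_0)$.

Conversely, let $|A|=k$. In each complete graph, move the minority of the points
to the side of the majority. Suppose that $r$ points are moved in total. A set of
$i$ points in the complete graph on $L$ points has cut
$2i(L-i)/L\ge\min\{i,L-i\}$. So the complete graphs contribute at least $r$ to
$\cut_{2W}(A)$.

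If the resulting set contains the first complete graph but not the second, then
its part in $W_0$ has size within $r$ of $k_0$. By \eqref{eq:lip},
$\cut_{2W}(A)\ge\iso_{W_0}(k_0)$. In all other cases the size of the resulting
set differs from $k$ by at least $K_0$. Then
$\cut_{2W}(A)\ge r\ge K_0\ge\iso_{W_0}(k_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from minimum bisection, which is NP-hard by \cite{GJS76}. Take a graph
with a large even number $K_0$ of vertices, and let $b$ be the least number of
edges cut by a bisection. Let $W_0$ be its adjacency matrix divided by $K_0$, and
put $k_0=K_0/2$.

Fix $j_1,j_2$ as in Lemma~\ref{lem:pad} such that $e_-+t(e_+-e_-)\in I$ whenever
$j_1\le t(j_1+j_2+1)\le j_1+1$. The lemma gives $W$, $K$ and $k$ with
\[
\iso_W(k)=\frac b{2K_0},\qquad\frac1{2K_0}>\frac2K .
\]
Moreover, $E_k/m$ lies in a fixed compact subset of $I$.

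Choose $\delta=K^{-12\gamma}$, so that $\delta^\alpha=K^{-3}$. Let $N$ be the
least multiple of $2qQ$ above $K^{C_2}$, where $C_2=C_2(q,d,\vep)$ is large. Put
\[
g=\Big\lfloor\frac\vep2\log_dN\Big\rfloor,\qquad L=200Kd^g,\qquad
\Delta=\frac{\kappa\delta N}{K}.
\]
If $C_2$ and $K$ are large, then \eqref{eq:param} holds, and
\begin{gather*}
g\ge\tfrac\vep4\log_dn,\qquad L\le\min\{\delta^2n,n^\vep\},\qquad
K\log N=o(n^\vep),\\
\delta^{1+\alpha}n+n^{1-\vep}+K=o(\Delta).
\end{gather*}

Construct $G$, and then $G'$ by Lemma~\ref{lem:girth}. This takes time polynomial
in $K_0$. With probability at least $0.9$, the bound \eqref{eq:allbeta} and the
conclusions of Propositions~\ref{prop:upper} and~\ref{prop:lower} and of
Lemma~\ref{lem:girth} all hold. Assume that they do.

Since $Z_{G'}(\beta)\le e^{\beta L}Z_G(\beta)$, the graph $G'$ is $\vep$-Bethe.
Let $\mathcal E$ be the set of integers within $2\delta^\alpha n$ of $E_k$. For
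every $E\in\mathcal E$, the pair $(G',E)$ is an input of the kind in the theorem.
Write
\[
\Theta=mf_c-\kappa\delta N\iso_W(k).
\]

In passing from $G$ to $G'$, a level is spread over at most $2L+1$ levels. So by
Proposition~\ref{prop:lower} there is an $E^*\in\mathcal E$ with
\begin{equation}\label{eq:finallower}
\log|\Omega_{G'}(E^*,\ell)|+\beta_cE^*\ge\Theta-o(\Delta).
\end{equation}
Next, $H_{G'}\ge E$ implies $H_G\ge E-L$. So Proposition~\ref{prop:upper} gives,
for all $E\in\mathcal E$ and all $A$,
\begin{multline}\label{eq:finalupper}
\log\big|\{\sigma\in\Omega_{G'}(E,\ell):A(\sigma)=A\}\big|+\beta_cE\\
\le\Theta-K\Delta\Big(\cut_W(A)+2\big||A|-k\big|-\iso_W(k)\Big)+o(\Delta).
\end{multline}
The large bracket is nonnegative by \eqref{eq:lip}.

Suppose first that there is an algorithm as in (1). Sum \eqref{eq:finalupper}
over the $2^K$ sets $A$ and compare with \eqref{eq:finallower}. This gives
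\begin{equation}\label{eq:profile}
\max_{E\in\mathcal E}\big(S_{G'}(E,\ell)+\beta_cE\big)=\Theta+o(\Delta).
\end{equation}
Empty bands do not affect the maximum. Indeed, $f_c\ge\beta_c$ and $e_+<1$ imply
$\beta_cE<\Theta-cn$ for $E\in\mathcal E$.

Run the algorithm for every $E\in\mathcal E$, taking medians of repeated runs.
The constants $\beta_c$, $f_c$, $e_\pm$ and $\kappa$ can be computed to any
required precision. So with probability at least $0.9$ we learn $\Theta$ up to
$o(\Delta)$. This determines $\iso_W(k)$ up to $o(1/K)$, and hence it determines
$b$.

Now suppose that there is an algorithm as in (2). Call $\sigma$ good if
\[
\cut_W(A(\sigma))+2\big||A(\sigma)|-k\big|<\iso_W(k)+1/K .
\]
By \eqref{eq:finallower} and \eqref{eq:finalupper}, all but a fraction
$e^{-\Delta/2}$ of the band $\Omega_{G'}(E^*,\ell)$ is good. On the input
$(G',E^*)$, the algorithm therefore returns a good coloring with probability at
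least
\[
n^{-C_0}-\exp(n^{1-\vep}-\Delta/2)\ge n^{-C_0}/2 .
\]

Run it polynomially often for every $E\in\mathcal E$. For each output $\sigma$,
turn $A(\sigma)$ into a set of size $k$ by adding or removing points, and keep
the smallest cut found. This cut is always at least $\iso_W(k)$. It is less than
$\iso_W(k)+1/K$ as soon as one output is good. Again we obtain $b$ with
probability at least $0.9$.

In both cases minimum bisection is solved in randomized polynomial time with
probability greater than $2/3$. Thus $\NP\subseteq\mathrm{BPP}$, which implies
$\NP=\RP$.
\end{proof}

\begin{remark}
Propositions~\ref{prop:upper} and~\ref{prop:lower} also apply with a constant
$\delta$, and this gives a linear error under a stronger assumption. The small
set expansion hypothesis of \cite{RS10} implies that, for some $\lambda_0>0$, the
following problem is NP-hard. Given the normalized adjacency matrix $W_0$ of a
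regular graph, and $k_0=\lambda_0K_0$, distinguish $\iso_{W_0}(k_0)\le k_0/3$
from $\iso_{W_0}(k_0)\ge2k_0/3$.

Repeat the reduction with this $W_0$ and a small constant $\delta$. The values of
$\Theta$ in the two cases differ by at least $c\delta n$, where $c$ now depends
also on $I$ and $\lambda_0$. The error in \eqref{eq:profile} is
$O(\delta^{1+\alpha}n)$. So under that hypothesis, part (1) of
Theorem~\ref{thm:main} holds with $c'n$ in place of $n^{1-\vep}$, for some
$c'>0$. In other words, already the entropy per vertex is then hard to
approximate.
\end{remark}

\begin{remark}
The first order transition enters the proof twice. The latent heat $e_+-e_->0$
lets the energy count the ordered blocks, and $\kappa>0$ makes the system pay for
the cut between the phases. For $q=2$ we have $\xi_0=0$ in the proof of
Lemma~\ref{lem:phases}. The two phases then coincide, and the construction is
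void.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a worst case statement. It says nothing about the
complete graph, lattices, or uniformly random regular graphs. On the hard graphs
we have shown that the Gibbs measure can be sampled with distortion $O(n^\vep)$,
but not that it can be sampled with small total variation error. It would be
interesting to know whether the coexistence interval is also hard on average,
that is, on the random regular graph itself.
\end{remark}

\end{document}
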